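# PAC-Learning PROLOG clauses with or without predicate invention

Claude

*Autonomous unpublished manuscript*

## Abstract

Gennaro proved that a predicate defined by $k$ local Prolog clauses can be PAC-learned under any distribution, and that the learner can answer with a Prolog program if it may use more than $k$ clauses. We show that locality is exactly what makes this possible.

Call a finite background knowledge *local* if every clause over it is equivalent to a clause of bounded locality. Call a program *plain* if it introduces no new predicate. We prove the following for every $k\ge2$:

- Predicates defined by $k$ clauses are PAC-learnable by plain programs, over a background knowledge and its direct powers, if and only if that background knowledge is local. Over the background knowledge alone, the same condition characterizes learning from equivalence queries.
- Predicate invention can be necessary for efficient learning even when the target does not use it. Over the four facts that define exclusive or, learning two clauses by plain programs takes exponential time in the query model. With one invented predicate it takes polynomial time.

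Where a single clause is learnable, our negative results need only $\mathbf{NP}\ne\mathbf{RP}$ in the PAC model, and no assumption in the query model. Elsewhere they follow from known cryptographic hardness.

**Keywords:** Inductive Logic Programming, PAC-learning, predicate invention, polymorphisms.

## 1 Introduction

In Inductive Logic Programming (ILP), a learner receives a database of facts and some examples of an unknown predicate. It must answer with a logic program. Accurate prediction is not enough, and the required form of the answer can be the whole difficulty.

Gennaro [17] met this difficulty for targets with $k$ clauses. Local clauses reduce the task to learning a $k$-term DNF. The usual solution, a $k$-CNF, does not translate back into a short list of clauses. He overcame this with an algorithm of Blum and Singh [8], which uses polynomially many terms. Among his open problems he asked which other classes of clauses are learnable, and he pointed to predicate invention [25] as a possible remedy for unsuitable background knowledge.

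We study the two questions together. We fix the background knowledge and put no restriction on the length, depth or locality of the clauses. We then ask when extra clauses are enough for the learner, and whether extra predicates can do more.

### 1.1 Previous and new results

The closest earlier results are these.

1. Cohen [12] introduced local clauses and reduced them to propositional conjunctions. Gennaro [17, Theorem 4] showed that $k$ of them are learnable under any distribution by a larger set of local clauses.

2. For a *single* clause over a fixed finite background knowledge, with hypotheses of any form, the classification is known. The clause is learnable if the background knowledge has *few subpowers* (Idziak et al. [22]). Otherwise it is cryptographically hard to predict (Chen and Valeriote [10], using Barto [6]).

3. Learning a 2-term DNF by two terms is NP-hard [27]. So is learning it by any constant number of terms [2, 23] or halfspaces [18]. By [8], these results cannot be extended to an arbitrary polynomial number of terms. Chen, De and Vijayaraghavan [9] study the related problem of recovering two subspaces over $\mathbb F_2$ from uniform samples.

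4. In ILP, predicate invention is usually called necessary when no program without it fits the examples, and useful when it gives a better program [28, 13]. These notions concern which programs exist, and not the cost of finding them.

We add the following results.

a. For $k\ge2$, locality characterizes the learnability of $k$ clauses by plain programs (Theorem 12). This is a converse to Gennaro's theorem. The boundary differs from the one in (2): every non-local background knowledge with few subpowers is easy for one clause and hard for two.

b. Over exclusive or, two clauses are learnable with invented predicates and are not learnable without them (Corollary 13). A plain program with two clauses always fits the data, so the obstacle is finding a program. We know of no earlier separation of this kind.

One limitation should be stated at once. Our negative result for unrestricted PAC-learning uses direct powers of the background knowledge, given as databases of polynomial size. This is the model of [12, 17], where the database is part of the input. For a single fixed database, our PAC result covers only learners whose number of clauses grows as $\epsilon^{-\alpha}$ for some $\alpha<1$, times any polynomial in the other parameters. Gennaro's learner has $\alpha=0$.

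### 1.2 Outline of the paper

Section 2 gives the definitions and the results that we quote. Section 3 treats exclusive or with invented predicates. Section 4 treats local background knowledge.

Section 5 constructs a hard problem about unions of two subspaces. Section 6 finds that problem inside every non-local background knowledge with few subpowers, and completes the classification. Section 7 lists open questions.

## 2 Preliminaries

A *background knowledge* $\mathcal B$ consists of a finite set $A$ of at least two constants and a finite set of ground facts about them. Its size $b$ counts both. A *clause* has the form
$$q(X_1,\dots,X_n)\leftarrow L_1\wedge\dots\wedge L_r ,$$
where each literal $L_i$ applies a background predicate, or equality, to variables and constants. Variables that occur only in the body are existentially quantified. A clause thus defines a subset of $A^n$, the examples that it *covers*.

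A *plain program* is a finite set of such clauses, and it covers their union. A *program with invention* may also define new predicates and use them, without recursion.

### 2.1 The learning problem

Throughout, $k$ is a constant. The target is a plain program with at most $k$ clauses and size at most $s$.

**Definition 1** *Let $DB$ be a family of background knowledges. We say that $k$ clauses are PAC-learnable over $DB$ if there is an algorithm with the following property. It receives $\mathcal B\in DB$, the numbers $n,s,\epsilon,\delta$, and labeled examples from an arbitrary distribution. It runs in time polynomial in $b,n,s,1/\epsilon,1/\delta$. With probability at least $1-\delta$ it outputs a program of error at most $\epsilon$.*

As usual, the programs produced by a learner must be evaluable in polynomial time. A learner over a fixed $\mathcal B$ is *concise* if, for $\delta=1/10$, it outputs at most $\mathrm{poly}(n,s)\,\epsilon^{-\alpha}$ clauses, where $\alpha<1$ is a constant.

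In the model of *equivalence queries* [3], the learner proposes programs and receives a counterexample to each incorrect one. It must reach a correct program in total time polynomial in $b,n,s$. The standard conversion [3] turns such a learner into a PAC learner that outputs one of its proposals. This PAC learner is therefore concise.

### 2.2 Kinds of background knowledge

**Direct powers:** The constants of $\mathcal B^j$ are the words of length $j$ over $A$. A fact holds in $\mathcal B^j$ when it holds in $\mathcal B$ at each of the $j$ positions. We write an example as a $j\times n$ matrix whose columns are its arguments. A clause covers the matrix if and only if, for every $i$, row $i$ is covered by the clause obtained by replacing each constant with its $i$-th letter.

**Local background knowledge:** Join two literals of a clause if they share a variable that is not in the head. The connected components are the *locales*. The *locality* of the clause is the largest number of literals in a locale [12].

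**Definition 2** *$\mathcal B$ is local if there is a constant $i$ such that every clause over $\mathcal B$ is equivalent, over $\mathcal B$, to a clause of locality at most $i$.*

**Few subpowers:** $\mathcal B$ has *few subpowers* if clauses define at most $2^{\mathrm{poly}(n)}$ different subsets of $A^n$.

**The algebra of $\mathcal B$:** Let $\mathbf A$ be the algebra on $A$ of all idempotent operations that preserve the predicates of $\mathcal B$. An operation $g$ is idempotent if $g(x,\dots,x)=x$. It is a *near-unanimity* operation if it has arity at least three and returns $x$ whenever all but at most one of its arguments equal $x$.

An idempotent algebra $M$ is *affine* if it has an abelian group structure for which $x-y+z$ is a term operation and every operation is a group homomorphism $M^r\to M$. Its subalgebras are cosets, and become affine after a translation.

We use the following published facts.

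- **(F1)** A nonempty subset of $A^n$ is defined by a clause if and only if it is a subalgebra of $\mathbf A^n$ [16].
- **(F2)** Suppose that a term of arity $d+1$ is near-unanimity on each factor of a product. Then a tuple belongs to a subalgebra $R$ of the product as soon as each of its projections to at most $d$ coordinates belongs to the corresponding projection of $R$ [5].
- **(F3)** Few subpowers is equivalent to the existence of an *edge term*. This is a term satisfying certain identities, so it passes to subalgebras and products. It implies congruence modularity [7]. There is then a term $\Delta$ with $\Delta(x,x,y)=y$ that acts as $x-y+z$ on every affine quotient of a subalgebra [15, Chapter 5].
- **(F4)** A finite idempotent algebra with an edge term either has a near-unanimity term, or has a subalgebra with an affine quotient of more than one element. (Without such a quotient its variety omits types 1 and 2 [29]. Being modular, it is then congruence distributive [20], and [7] gives the term.)
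- **(F5)** If $\mathcal B$ has few subpowers, one can decide in polynomial time whether a clause covers an example [22].
- **(F6)** Assume that inverting RSA, factoring Blum integers or testing quadratic residuosity is intractable. If $\mathcal B$ does not have few subpowers, then a single clause over $\mathcal B$ is not predictable in polynomial time [10, 6]. Here we apply [10] to $\mathcal B$ with a unary predicate added for each constant.

We call the hypothesis of (F6) *the cryptographic assumption*. It implies $\mathbf{NP}\ne\mathbf{RP}$.

If $\mathbf A$ has a near-unanimity operation, then $\mathcal B$ is local. Indeed, by (F2) every clause is the conjunction of its projections to at most $d$ head variables. Only finitely many relations of arity at most $d$ are definable. Fix a defining body for each, and conjoin copies of these bodies with disjoint auxiliary variables.

**Example 1** Let $\mathcal B$ list the facts $leq(a,a')$ of a finite linear order. The median of three elements preserves $leq$, so $\mathcal B$ is local.

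## 3 A case study: exclusive or

Let $\mathcal B_\oplus$ consist of the facts
$$xor(0,0,0),\quad xor(0,1,1),\quad xor(1,0,1),\quad xor(1,1,0).$$
A satisfiable clause over $\mathcal B_\oplus$ defines an affine subspace of $\mathbb F_2^n$, so $\mathcal B_\oplus$ has few subpowers. It is not local. A chain of $xor$ literals defines $X_1+\dots+X_n=0$, and this relation is not a conjunction of conditions on fewer than $n$ variables.

With invented predicates, $k$ clauses over any power $\mathcal B_\oplus^j$ are easy to learn. We use the closure algorithm for linear equations (see [19]) together with the standard device of linearization.

The target is a union of $k$ affine subspaces of $\mathbb F_2^{nj}$. It is therefore the common zero set of the products $l_1\cdots l_k$, where $l_i$ ranges over the equations of the $i$-th subspace. The learner keeps the space of polynomials of degree at most $k$ that vanish on all counterexamples seen so far, and proposes its zero set. This set is always contained in the target. Each counterexample is thus positive and lowers the dimension of the space, so there are at most $(nj+1)^k$ counterexamples.

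To write the proposal as a program, represent the two bits by the words $0^j$ and $1^j$. Invent a predicate $and$, defined by the four facts of Boolean conjunction. If $j>1$, also invent for each position $i$ a predicate $bit_i(X,Y)$, defined by a table of $2^j\le b$ facts. A single clause can now evaluate a basis of the polynomials gate by gate, and compare the results with zero.

**Theorem 3** *Over $\{\mathcal B_\oplus^j:j\ge1\}$, predicates defined by $k$ clauses are learnable by programs with invention, both from equivalence queries and in the PAC model. Over $\mathcal B_\oplus$, one invented predicate suffices.*

## 4 Local background knowledge

Let $\mathcal B$ be local with constant $i$. Then every $\mathcal B^j$ is local with the same constant. To see this, take a clause over $\mathcal B^j$ and turn its constants into additional head variables. Replace the result by an equivalent clause of locality at most $i$ over $\mathcal B$, and read each constant $c$ of that clause as the word $c^j$. The equivalence holds position by position, hence over $\mathcal B^j$. Finally, substitute the original constants back.

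Up to renaming, there are $F=\mathrm{poly}(n,b)$ locales with at most $i$ literals, and each can be evaluated in polynomial time. The target is a union of $k$ conjunctions of locales. This is the situation of [17, Theorem 4]. We give a version of the Blum–Singh algorithm for it, since we also need equivalence queries.

The procedure $\mathcal L_0$ proposes the empty program and fails at its first counterexample. For $k\ge1$, the procedure $\mathcal L_k$ keeps a set of *live* locales, initially all of them, and one copy of $\mathcal L_{k-1}$ for each. It proposes the clauses of these copies, together with one clause whose body is the conjunction of the live locales.

- A positive counterexample falsifies some live locale. It is passed to the copy belonging to that locale.
- A negative counterexample is passed to a copy that covers it. If there is none, $\mathcal L_k$ fails.
- A copy that fails is removed, together with its locale.

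By induction, $\mathcal L_k$ proposes $O(F^{k-1})$ clauses and can receive only $O(F^k)$ counterexamples before failing.

It never fails if the labels agree with a union of $k$ conjunctions. This is clear for $k=0$. For $k\ge1$, consider a locale of the first conjunction. Its copy receives only labels that agree with the other $k-1$ conjunctions, so by induction the locale stays live. The additional clause therefore implies the first conjunction, and covers no negative example. We have obtained:

**Theorem 4 (after [8, 17])** *If $\mathcal B$ is local, then $k$ clauses are learnable by plain programs over $\{\mathcal B^j:j\ge1\}$, both from equivalence queries and in the PAC model.*

## 5 Two subspaces against many

Fix a prime $p$. We write $P_r$ for the space of formal polynomials of degree at most $r$ over $\mathbb F_p$ in variables $z_1,\dots,z_N$. Let $\psi$ be a 3-CNF formula with at most $m$ variables and at most $m$ disjunctions.

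We construct positive and negative examples from $\psi$. If $\psi$ is satisfiable, two subspaces separate them. If it is not, even many subspaces fail to do so.

### 5.1 A gap in rank

Quadratic systems without solutions of low rank were used for hardness by Khot and Saket [24]. The next proof takes its method from OpenAI's hardness proof for the closest vector problem [26]: encode an assignment by a polynomial, recover algebraic roots from its powers, and compare their valuations.

**Lemma 5** *From $\psi$ one can compute, in time $\mathrm{poly}(m)$, a number $N$ and a set $\mathcal Q\subseteq P_2$ with the following properties.*

*(a) If $\psi$ is satisfiable, then $\mathcal Q$ has a common zero in $\mathbb F_p^N$.*

*(b) Suppose that $\psi$ is unsatisfiable. Let $\beta:P_2\to\mathbb F_p$ be linear, with $\beta(\mathcal Q)=0$ and $\beta(1)\ne0$. Then the bilinear form $(g,h)\mapsto\beta(gh)$ on $P_1$ has rank greater than $m$.*

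*Proof.* Let $\mathbb G$ be the smallest extension of $\mathbb F_p$ with at least $m$ elements. Attach distinct elements $a_v\in\mathbb G$ to the variables $v$ of $\psi$. Encode an assignment by a polynomial $S\in\mathbb G[\tau]$ of degree less than $m$, with $S(a_v)\in\{0,1\}$ equal to the value of $v$.

An *index* $c$ is either the symbol $*$ or a pair $(D,\sigma)$. Here $D$ is a disjunction of $\psi$, and $\sigma$ is one of the at most seven assignments to its variables that satisfy it. Put $L=2m^3+10m$. For each $c$ and each $0\le i\le L$, introduce an unknown polynomial $S_{c,i}\in\mathbb G[\tau]$ of degree at most $im$. Impose these conditions:

1. $S_{*,0}=1$, and $\sum_\sigma S_{(D,\sigma),i}=S_{*,i}$ for all $D$ and $i$.
2. $S_{c,i}S_{c,i'}=S_{c,i+i'}$ whenever $i+i'\le L$.
3. For $c=(D,\sigma)$, each variable $v$ of $D$ and each $i$, the polynomial $\sum_{h\le i}\binom ih(-\sigma_v)^{i-h}S_{c,h}$ is divisible by $(\tau-a_v)^i$.

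Let $z_1,\dots,z_N$ be the coordinates over $\mathbb F_p$ of all the unknown coefficients. The conditions expand into polynomially many equations of degree at most two, which form $\mathcal Q$.

For (a), take a satisfying assignment. Set $S_{c,i}=S^i$ if $c=*$ or the assignment extends $\sigma$, and set $S_{c,i}=0$ otherwise.

For (b), suppose that $\beta(1)=1$ and that the rank is at most $m$. We shall satisfy $\psi$. Extend scalars to $\mathbb K=\mathbb G(\tau)$, which does not change the rank. On the polynomials in $\mathbb K[\xi]$ of degree at most $L$, define $\mathbb K$-linear maps $\beta_c$ by
$$\beta_c(\xi^i)=\beta(S_{c,i}).$$
This value is a polynomial in $\tau$ of degree at most $im$.

*Recurrences.* By condition 2, the matrix $(\beta_c(\xi^{i+i'}))$, with $0\le i\le m$ and $0\le i'\le L-m$, has rank at most $m$. Its rows are dependent. So there is a nonzero $G\in\mathbb K[\xi]$ of degree at most $m$ with $\beta_c(Gh)=0$ whenever $\deg h\le L-m$.

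Replace $\beta_c$ by the map $g\mapsto\beta_c(g\bmod G)$. It is now defined on all of $\mathbb K[\xi]$, and it is unchanged in degrees up to $L-m$. Let $G_c$ be the monic generator of the ideal
$$\{g:\ \beta_c(gh)=0\text{ for all }h\}.$$
Then $\deg G_c\le m$, and the form $\beta_c(gh)$ is nondegenerate on $\mathbb K[\xi]/(G_c)$. Since $\beta_*(1)=1$, the polynomial $G_*$ is not constant.

Fix $D$. The map $\beta_*-\sum_\sigma\beta_{(D,\sigma)}$ vanishes on the multiples of $G_*\prod_\sigma G_{(D,\sigma)}$, a polynomial of degree at most $8m$. By condition 1 it also vanishes in degrees up to $8m$. It is therefore zero, and so
$$G_*\ \text{ divides }\ \prod_\sigma G_{(D,\sigma)}.\tag{1}$$

*Valuations.* For each variable $v$, fix an extension $\mathrm{ord}_v$, to the algebraic closure of $\mathbb K$, of the order of vanishing at $\tau=a_v$. Let $c=(D,\sigma)$ with $r=\deg G_c\ge1$, and let $v$ occur in $D$. Put $\zeta=\xi-\sigma_v$ and
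$$Z_i=\big(\beta_c(\zeta^{\,i+h+h'})\big)_{0\le h,h'<r}.$$
Then $Z_i=Z_0\Theta^i$, where $\Theta$ is the matrix of multiplication by $\zeta$ modulo $G_c$ in the basis $1,\zeta,\dots,\zeta^{r-1}$.

The entries of $Z_0$ are polynomials in $\tau$ of degree at most $2m^2$. Its determinant is nonzero, so $\mathrm{ord}_v(\det Z_0)\le2m^3$. Take $i=2m^3+1$, and note that $i+2m\le L-m$. By condition 3, every entry of $Z_i$ has order at least $i$. Hence every entry of $\Theta^i=Z_0^{-1}Z_i$ has positive order. The same follows for the non-leading coefficients of its characteristic polynomial, and then for its eigenvalues. Thus
$$\mathrm{ord}_v(\rho-\sigma_v)>0\quad\text{for every root $\rho$ of }G_{(D,\sigma)}.\tag{2}$$

*The assignment.* Fix one root $\rho$ of $G_*$. Give $v$ the value 1 if $\mathrm{ord}_v(\rho-1)>0$, and the value 0 otherwise. By (1), for each $D$ the element $\rho$ is a root of some $G_{(D,\sigma)}$. The elements $\rho$ and $\rho-1$ cannot both have positive order. So by (2) our assignment extends $\sigma$, and it satisfies $D$. ∎

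### 5.2 The examples

Put $P=P_{2p-2}$. Let $I\subseteq P$ be spanned by the products $Qh$ with $Q\in\mathcal Q$ and $h\in P_{2p-4}$. Let $V=P^m\times P^m$, which has dimension $\mathrm{poly}(m)$. Let $E\subseteq V$ be the subspace in which all $2m$ components are constant polynomials. For $f\in P_1$ define
$$V_f=(fP_1+I)^m\times\big((1-f^{p-1})P_{p-1}+I\big)^m .$$
The use of products of random polynomials is related to the tests of Dinur and Guruswami [14].

Fix $j\ge1$, and call the components of a point of $V^j$ its *rows*. To draw an example, first choose $f$ uniformly.

- A positive example $X$ has $j$ independent uniform rows from $V_f$.
- A negative example $Y$ has $j$ independent uniform rows from $V_f+E$.

For $z\in\mathbb F_p^N$, let $T_z$ be the subspace of $V$ whose first $m$ components vanish at $z$. Define $T'_z$ in the same way from the last $m$ components.

Suppose that $z$ is a zero of $\mathcal Q$. Then $V_f\subseteq T_z$ if $f(z)=0$, and $V_f\subseteq T'_z$ otherwise. On the other hand, a row of $Y$ evaluated at $z$ is uniform in $\mathbb F_p^{2m}$. Hence
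$$\Pr[X\in (T_z)^j\cup (T'_z)^j]=1,\qquad \Pr[Y\in (T_z)^j\cup (T'_z)^j]\le2p^{-m}.\tag{3}$$

For the unsatisfiable case, put $\eta=p^{-(m-1)/2^{p-1}}$.

**Lemma 6** *Let $\psi$ be unsatisfiable, and let $\lambda$ be a linear form on $V$ that does not vanish on $E$. Then $\Pr_f[\lambda(V_f)=0]\le\eta$.*

*Proof.* The restriction $\beta$ of $\lambda$ to one of the $2m$ copies of $P$ has $\beta(1)\ne0$. We may assume that $\beta(I)=0$, since otherwise the probability is zero.

Let $g_1,\dots,g_{p-1}$ be independent and uniform in $P_1$. We claim that for $0\le r\le p-1$,
$$\Pr[\beta(g_1\cdots g_rP_r)=0]\le rp^{-m}.\tag{4}$$
This holds for $r=0$. For the induction step, suppose that $\beta(G)\ne0$, where $G=g_1\cdots g_{r-1}h$ and $h\in P_{r-1}$. Since $\deg G\le2p-4$, the map $u\mapsto\beta(Gu)$ on $P_2$ satisfies the hypotheses of Lemma 5(b). So $g_r$ lies in the kernel of its bilinear form with probability at most $p^{-m}$. Outside the kernel, $\beta(Gg_rh')\ne0$ for some $h'\in P_1$. This proves (4).

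If $\beta$ belongs to one of the first $m$ copies, then (4) with $r=1$ proves the lemma.

Otherwise, let $\mathcal F$ be the set of $f$ with $\beta((1-f^{p-1})P_{p-1})=0$, and let $\theta$ be its density. For a uniform $f$, consider the points $f_J=f+\sum_{i\in J}g_i$ with $J\subseteq\{1,\dots,p-1\}$. By $p-1$ applications of the Cauchy–Schwarz inequality, they all lie in $\mathcal F$ with probability at least $\theta^{2^{p-1}}$. Moreover,
$$\sum_J(-1)^{|J|}\,(1-f_J^{\,p-1})=\pm(p-1)!\;g_1\cdots g_{p-1}.$$
In that event, therefore, $\beta(g_1\cdots g_{p-1}P_{p-1})=0$. By (4) we get $\theta^{2^{p-1}}\le p^{1-m}$. ∎

### 5.3 Unions of affine sets

An *affine set* in the $j$-th power of a vector space is a product $H_1\times\dots\times H_j$ of cosets of one and the same subspace. Equivalently, it prescribes on each row the values of all forms in some space $W$ of linear forms. For $j=1$ it is just an affine subspace.

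A bound for each set separately would lose a factor equal to the number of sets, because they might all cover the same negative examples. A second moment calculation avoids this loss when $j$ is large.

**Lemma 7** *Let $\psi$ be unsatisfiable, and let $U\subseteq V^j$ be a union of at most $t$ affine sets. For every integer $\ell\ge1$,*
$$\Pr[X\in U]\ \le\ \min(t,p^{\ell^2})\,\Pr[Y\in U]+t\,p^{-j\ell}+2t^2p^{2\ell}\eta .$$

*Proof.* Let the sets be $H_a$, with spaces of forms $W_a$. The *rank* of a space of forms on a subspace is the dimension of its restriction to that subspace.

Fix a space $W$ of forms. Suppose that, for some $f$, it has rank at most $2\ell$ on $V_f$ and a larger rank on $V_f+E$. Then a uniform $\lambda\in W$ vanishes on $V_f$ but not on $E$ with probability at least $p^{-2\ell}/2$. By Lemma 6, this can be the case for at most a fraction $2p^{2\ell}\eta$ of the $f$. Call $f$ *good* if it is not the case for any of the spaces $W_a+W_{a'}$, including those with $a=a'$. All but a fraction $2t^2p^{2\ell}\eta$ of the $f$ are good.

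Fix a good $f$, and let $\mu,\mu'$ be the conditional distributions of $X,Y$. Discard the sets whose $W_a$ has rank greater than $\ell$ on $V_f$. Their total $\mu$-measure is at most $tp^{-j\ell}$.

For any two remaining sets, $W_a+W_{a'}$ has the same rank on $V_f$ as on $V_f+E$. Its forms thus have the same joint distribution under $\mu$ and $\mu'$, which gives
$$\mu(H_a\cap H_{a'})=\mu'(H_a\cap H_{a'}).\tag{5}$$
Let $\theta$ be the $\mu$-measure of the union of the remaining sets. It suffices to show that $\theta\le\min(t,p^{\ell^2})\,\mu'(U)$, and then to average over $f$. The bound with $t$ follows from (5) with $a=a'$.

For the other bound, assume $\theta>0$. Assign each point of the union to the first remaining set that contains it. Let $\nu_a$ be the $\mu$-measure assigned to $H_a$, and put
$$\Phi=\sum_{a:\,\nu_a>0}\frac{\nu_a}{\mu(H_a)}\,\mathbf 1_{H_a}.$$
Then $\mathbb E_\mu\Phi=\theta$, and
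$$\mathbb E_\mu\Phi^2=\sum_a\nu_a\sum_{a'}\nu_{a'}\,\frac{\mu(H_a\cap H_{a'})}{\mu(H_a)\mu(H_{a'})}.$$

To estimate this sum, restrict all forms to $V_f$ and all sets to $V_f^j$. Fix $a$. Group the $a'$ for which $H_{a'}$ meets $H_a$ according to the subspace $Z=W_a\cap W_{a'}$ of $W_a$. Within a group, the fraction equals $p^{j\dim Z}$. Every $H_{a'}$ in the group gives the forms of $Z$ the same values as $H_a$ does. These sets therefore lie in a single set of measure $p^{-j\dim Z}$, which bounds the sum of their $\nu_{a'}$.

So each group contributes at most 1 to the inner sum. Since $\dim W_a\le\ell$, there are at most $p^{\ell^2}$ groups. Hence $\mathbb E_\mu\Phi^2\le\theta p^{\ell^2}$.

By (5), the first two moments of $\Phi$ are the same under $\mu'$. Since $\Phi$ vanishes outside $U$, Cauchy–Schwarz gives $\mu'(U)\ge\theta^2/(\theta p^{\ell^2})$. ∎

## 6 Non-local background knowledge

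In Sections 6.1–6.4, $\mathcal B$ has few subpowers and is not local. Its clauses may express much more than linear equations. We must choose examples on which this extra power is of no use.

### 6.1 Finding a vector space

**Lemma 8** *There are a prime $p$, a constant $d$ and a map $\iota:\mathbb F_p\to A$ with the following properties, for all $j$ and $n$. Here $y$ ranges over the $j\times n$ matrices over $\mathbb F_p$, and $\iota$ acts on each entry.*

*(a) For every subspace $T\subseteq\mathbb F_p^n$, some clause over $\mathcal B^j$ with $O(n^2)$ literals covers $\iota(y)$ exactly when all rows of $y$ lie in $T$.*

*(b) For every clause over $\mathcal B^j$, the set of $y$ for which it covers $\iota(y)$ is empty or has the form $H\cap\Psi$. Here $H$ is an affine set, and $\Psi$ is defined by constraints on at most $d$ entries each.*

*Proof.* Since $\mathcal B$ is not local, $\mathbf A$ has no near-unanimity term. By (F4), some subalgebra $C$ has a homomorphism $\pi$ onto an affine algebra $M$ with $|M|>1$. Choose $C$ as small as possible.

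Call an algebra *affine-free* if every homomorphism from one of its subalgebras to an affine algebra is constant. By idempotence, the fibers of $\pi$ are proper subalgebras of $C$. By minimality, they are affine-free.

A product of two affine-free algebras is affine-free. Indeed, consider a homomorphism from a subalgebra of the product to an affine algebra. It is constant once the first coordinate is fixed. It therefore factors through the first projection, and is constant. Applying (F4) to the product of the fibers, we obtain a term of some arity $d+1$ that is near-unanimity on every fiber.

*Claim 1. Let $S$ be a subalgebra of $\mathbf A^r\times M^n$. The nonempty sets $S(u)=\{x:(u,x)\in S\}$ are cosets of one subgroup $\Gamma$. The map $u\mapsto S(u)$ is a homomorphism from the first projection of $S$ to the affine algebra $M^n/\Gamma$.*

Suppose that $x,x'\in S(u)$ and $x''\in S(u')$. Applying $\Delta$ gives $x-x'+x''\in S(u')$, which proves the first statement. Each nonempty $S(u)$ is a subalgebra, and so is its translate $\Gamma$. The operations of $M^n$ therefore pass to $M^n/\Gamma$. The second statement now follows because $S$ is a subalgebra.

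*Claim 2. Let $R$ be a subalgebra of $C^n$, and let $w\in C^n$. If $\pi(w)\in\pi(R)$, and $w|_J\in R|_J$ for every set $J$ of at most $d$ coordinates, then $w\in R$.*

Put $x=\pi(w)$ and $R'=\{r\in R:\pi(r)=x\}$. This is a nonempty subalgebra of a product of fibers. By (F2) it suffices to prove that $w|_J\in R'|_J$ for each $J$.

Apply Claim 1 to $S=\{(r|_J,\pi(r)):r\in R\}$. The algebra $\{u\in R|_J:\pi(u)=x|_J\}$ lies in a product of fibers, so $u\mapsto S(u)$ is constant on it. It contains $w|_J$, and it contains $r|_J$ for any $r\in R'$. Thus $x\in S(r|_J)=S(w|_J)$, which says that $w|_J\in R'|_J$. This proves Claim 2.

Now choose a subgroup of $M$ of prime order $p$, and identify it with $\mathbb F_p$. Choose $\iota:\mathbb F_p\to C$ with $\pi(\iota(a))=a$.

For (a), the relations $\pi(w_1)+\pi(w_2)=\pi(w_3)$ and $\pi(w)=0$ on $C$ are subalgebras. By (F1) they have fixed defining bodies. Write each of the at most $n$ equations of $T$ as a chain of $O(n)$ additions, and read each constant $c$ as $c^j$.

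For (b), turn the constants of the clause into additional head variables, obtaining a relation $\widehat R$ over $\mathcal B$. Row $i$ must belong to
$$R_i=\{w\in C^n:(c_i,w)\in\widehat R\},$$
where $c_i$ lists the $i$-th letters of the constants. We may assume that no $R_i$ is empty. Apply Claim 1 to $\{(c,\pi(w)):(c,w)\in\widehat R,\ w\in C^n\}$. It shows that the sets $\pi(R_i)$ are cosets of one subgroup. The product $H$ of their intersections with $\mathbb F_p^n$ is therefore empty or an affine set. By Claim 2, all further conditions involve at most $d$ entries each. ∎

### 6.2 Reducing the problem to a linear one

We remove the constraints $\Psi$ by splitting every coordinate into many shares. Take $p,d,\iota$ from Lemma 8, take $V$ from Section 5, and let $m>d^2$. Fix a basis of $V$ and put $n=m^2\dim V$. Let $\Sigma:\mathbb F_p^n\to V$ compute each coordinate as the sum of its own $m^2$ *shares*.

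A random *restriction* $\kappa$ is chosen as follows. For each coordinate of $V$, one uniformly chosen share is left open, the same one in all $j$ rows. All other entries are filled with independent uniform values. For $x\in V^j$, let $\kappa(x)$ be the unique completion whose rows are mapped by $\Sigma$ to the rows of $x$. We always choose $\kappa$ independently of $X$ and $Y$.

**Lemma 9** *Let $\mathcal H$ be a plain program over $\mathcal B^j$ with $t$ clauses. For each $\kappa$ there is a union $U_\kappa\subseteq V^j$ of at most $t$ affine sets such that $\mathcal H$ covers $\iota(\kappa(x))$ for all $x\in U_\kappa$, and*
$$\Pr[\mathcal H\text{ covers }\iota(\kappa(X))]\ \le\ \Pr[X\in U_\kappa]+d^2/m+t(1-p^{-d})^m .$$

*Proof.* Write the clauses in the form $H\cap\Psi$. Let $U_\kappa$ be the union of the sets $\kappa^{-1}(H)$, over those clauses whose $\Psi$ contains the entire image of $\kappa$. Each such set is empty or affine, because $\kappa$ acts on the rows by affine maps with a common linear part.

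Put $y=\kappa(X)$. Given $X$ and the positions of the open shares, $y$ is uniform among the preimages of $X$ under $\Sigma$. Hence $y$ is independent of these positions. Also, any fewer than $m^2$ entries of $y$ are independent and uniform.

For each $\Psi$, read entries of $y$ by a standard procedure for constraints of bounded width (compare [1]). A constraint is *pending* if some values of its unread entries would violate it. Stop if no constraint is pending, or if one is already violated. Otherwise take a maximal family of pending constraints whose sets of unread entries are disjoint. If it has at least $m$ members, give up. If not, read all their entries and repeat.

In each round that reads entries, every pending constraint loses an unread entry. There are thus at most $d$ rounds, including one that gives up, and at most $d^2m$ entries are read.

Suppose that the procedure gives up, and fix $m$ members of the family. Their entries, together with those already read, number at most $d^2m<m^2$. Conditionally on what was read, these constraints fail independently, each with probability at least $p^{-d}$. So the probability that, for some clause, $y\in\Psi$ and the procedure gives up is at most $t(1-p^{-d})^m$.

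Outside this event, suppose that $\iota(y)$ is covered, and take the first clause that covers it. Its $\Psi$ contains every matrix that agrees with $y$ on the entries read. These entries are determined by $y$, so they include an open share with probability at most $d^2m/m^2$. If they include none, then $X\in U_\kappa$. ∎

### 6.3 Limits on PAC-learning

Given $\psi$, let $\mathcal D$ produce, with equal probability, the example $\iota(\kappa(X))$ labeled positive or the example $\iota(\kappa(Y))$ labeled negative. Every example uses a fresh $f$ and a fresh $\kappa$. Below, $j=O(\log m)$ and $1/\epsilon=\mathrm{poly}(m)$. So $\mathcal B^j$ has polynomial size, and $\mathcal D$ can be sampled in polynomial time. We assume that $m$ is large.

Run a learner for plain programs on $\mathcal D$ with $\delta=1/10$. Declare $\psi$ unsatisfiable if the learner exceeds its time bound or its bound on the number of clauses.

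**If $\psi$ is satisfiable**, take a zero $z$ of $\mathcal Q$. Apply Lemma 8(a) to $\Sigma^{-1}(T_z)$ and $\Sigma^{-1}(T'_z)$. This gives a target with two clauses and a known polynomial size bound $s$. By (3), the labels of $\mathcal D$ disagree with this target with probability at most $p^{-m}$. The learner's entire sample is thus correctly labeled with probability $1-o(1)$. With probability at least $0.9-o(1)$, its output has error at most $\epsilon+p^{-m}\le2\epsilon$ on $\mathcal D$.

**If $\psi$ is unsatisfiable**, let $\mathcal H$ be any plain program with at most $t=\mathrm{poly}(m)$ clauses. Let $\ell$ be the least integer with $p^{j\ell}\ge tm$, and put $\Lambda=\min(t,p^{\ell^2})$. Since $p^\ell$ is polynomial and $\eta$ is exponentially small, all additive terms in Lemmas 7 and 9 are $o(1)$. Apply Lemma 7 to each $U_\kappa$ and average over $\kappa$:
$$\Pr[\mathcal H\text{ covers }\iota(\kappa(X))]\ \le\ \Lambda\,\Pr[\mathcal H\text{ covers }\iota(\kappa(Y))]+o(1).$$
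Either $\mathcal H$ misses half of the positive examples, or it covers a fraction at least $1/(4\Lambda)$ of the negative ones. Its error on $\mathcal D$ is therefore at least $1/(8\Lambda)$.

We choose the parameters in two ways.

- For an arbitrary learner over the powers of $\mathcal B$, take $j=\lceil\log_2m\rceil$ and $\epsilon=1/m$. Its time bound lets us take $t=m^e$ for a constant integer $e$. Then $\ell\le e+1$, so $\Lambda$ is bounded by a constant.
- For a concise learner over $\mathcal B$, take $j=1$. Its clause bound is $t=K\epsilon^{-\alpha}$, with $1\le K\le\mathrm{poly}(m)$. Take $\epsilon=(100K)^{-1/(1-\alpha)}$, so that $\Lambda\le t=1/(100\epsilon)$.

In both cases the error is at least $12\epsilon$ when $\psi$ is unsatisfiable. By (F5) we can evaluate the output, row by row, in polynomial time. A fresh sample of size $O(1/\epsilon)$ distinguishes error at most $2\epsilon$ from error at least $12\epsilon$. This puts 3-SAT in $\mathbf{BPP}$, and hence gives $\mathbf{NP}=\mathbf{RP}$. We have proved:

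**Theorem 10** *Assume $\mathbf{NP}\ne\mathbf{RP}$, and let $\mathcal B$ be non-local with few subpowers. Then two clauses are not PAC-learnable by plain programs over $\{\mathcal B^j:j\ge1\}$. They also have no concise PAC learner with plain output over $\mathcal B$.*

### 6.4 Limits on equivalence queries

For equivalence queries we need no formula and no complexity assumption. We use Angluin's method of approximate fingerprints [4].

Repeat the constructions of Sections 5.2 and 6.2 with $\mathcal Q=\emptyset$, $N=m$ and $j=1$. The proof of Lemma 9 did not use $\mathcal Q$, so that lemma still holds. Every $z\in\mathbb F_p^m$ now gives a target with two clauses. All these targets cover every possible value of $\iota(\kappa(X))$.

Let the learner propose a plain program $\mathcal H$ with $t\le2^{cm}$ clauses, where $c>0$ is a sufficiently small constant. If $\mathcal H$ misses a possible value of $\iota(\kappa(X))$, return it as a positive counterexample. This eliminates no target.

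Otherwise, Lemma 9 gives a restriction $\kappa$ and an affine subspace $H\subseteq V$ such that $\mathcal H$ covers $\iota(\kappa(H))$ and
$$\Pr[X\in H]\ge1/(2t).$$
Call $z$ *caught* if evaluation at $z$ does not map $H$ onto $\mathbb F_p^{2m}$. Membership in $H$ then forces a nontrivial affine equation on $X(z)$.

If $f(z)\ne0$, the first half of $X(z)$ is uniform and the second half is zero. If $f(z)=0$, the reverse holds. The equation therefore fails with probability at least $\frac1p(1-\frac1p)\ge\frac1{2p}$.

A uniform element of $P_1$ or of $P_{p-1}$ takes independent values at affinely independent points. So the vectors $X(z)$ at such points are independent. If there are $r$ affinely independent caught points, it follows that
$$\frac1{2t}\le\Big(1-\frac1{2p}\Big)^r .$$
For small $c$ and large $m$ this gives $r\le m/2$. At most a fraction $p^{-m/2}$ of the points $z$ are therefore caught.

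If $z$ is not caught, a uniform point of $H$ lies in $T_z\cup T'_z$ with probability at most $2p^{-m}$. By averaging, some $x\in H$ lies in $T_z\cup T'_z$ for at most a fraction $3p^{-m/2}$ of all $z$. Return $\iota(\kappa(x))$ as a negative counterexample.

After fewer than $p^{m/2}/3$ such answers, some target is still consistent with all of them. Since $n=\mathrm{poly}(m)$, we conclude:

**Theorem 11** *Let $\mathcal B$ be non-local with few subpowers. There is $\gamma>0$ such that the following holds for infinitely many $n$. A learner for two clauses of $O(n^2)$ literals, whose equivalence queries are plain programs, must make at least $2^{n^\gamma}$ queries or propose a program with at least $2^{n^\gamma}$ clauses. This holds regardless of its computing power and of the length of its clauses.*

### 6.5 The classification

There are three cases. If $\mathcal B$ is local, Theorem 4 supplies the learners. If it is not local but has few subpowers, Theorems 10 and 11 exclude them. If it does not have few subpowers, any of the learners would predict single clauses over $\mathcal B$, contrary to (F6). Together these give our main result.

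**Theorem 12** *Let $\mathcal B$ be any finite background knowledge, and let $k\ge2$. Under the cryptographic assumption, the following are equivalent:*

1. *$\mathcal B$ is local.*
2. *$k$ clauses are PAC-learnable by plain programs over $\{\mathcal B^j:j\ge1\}$.*
3. *$k$ clauses have a concise PAC learner with plain output over $\mathcal B$.*
4. *$k$ clauses are learnable by plain programs from equivalence queries over $\mathcal B$.*

*If $\mathcal B$ has few subpowers, the assumption $\mathbf{NP}\ne\mathbf{RP}$ suffices, and the equivalence of 1 and 4 is unconditional.*

Applying Theorems 10 and 11 to $\mathcal B_\oplus$, and comparing with Theorem 3, gives the separation.

**Corollary 13** *Consider predicates defined by two clauses.*

- *Over $\{\mathcal B_\oplus^j:j\ge1\}$ they are PAC-learnable with predicate invention. Without it they are not, unless $\mathbf{NP}=\mathbf{RP}$.*
- *Over $\mathcal B_\oplus$ they are learnable in polynomial time from $O(n^2)$ equivalence queries with one invented predicate. Without invention, time $2^{n^\gamma}$ is necessary for some $\gamma>0$ and infinitely many $n$, unconditionally.*

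## 7 Final Remarks

In the models of Theorem 12, extra clauses suffice for the learner exactly when the background knowledge is local. Beyond that point, invented predicates can succeed where no polynomial number of clauses does. Our lower bounds concern error-free data, so they also apply to learners that must tolerate the errors studied in [17]. Several questions remain.

**Open Problem 1** Can "concise" be removed from statement 3 of Theorem 12? For $j=1$ we would need to replace the factor $\min(t,p^{\ell^2})$ in Lemma 7 by $t^{o(1)}$. This is an average-case lower bound for unions of affine subspaces against quadratic equations, and is related to questions on DNFs of parities [11, 21].

**Open Problem 2** Where is the boundary for plain programs if the learner may also ask membership queries? Our lower bounds in Section 6 do not cover such learners.

**Open Problem 3** Our clauses may mention constants, which makes the algebra $\mathbf A$ idempotent. What is the classification for clauses without constants, or for recursive programs?
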